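# Closures as Trusted Curators: Composing Differential Privacy at Higher Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order program can release a function rather than a number. It is natural to call such a release differentially private if every program that uses it has a differentially private outcome, where divergence counts as an outcome. We study how this *observational* privacy composes in a call-by-value language with recursion and fair coins, and without state or exceptions.

For pure privacy at first-order types, we show that the classical optimal composition theorem holds. At second-order types it fails. There, $k$ independent $\epsilon$-private releases need not be $(k\epsilon-1,\,0.3)$-private. For small $\delta$, composing $k$ releases that are $(\epsilon,\delta)$-private can multiply $\delta$ by almost $(e^{k\epsilon}-1)/(e^\epsilon-1)$. Both bounds essentially match the hybrid argument.

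Our main theorem shows that closures can replace a trusted curator. For any finite randomized function of $k$ inputs, each party can independently publish one second-order value so that a public program evaluates the function. Up to arbitrarily small error, a party's value reveals no more than oracle access to the function with that party's input fixed. Consequently, every finite $\epsilon$-private central algorithm can be run on values that are individually $(O(\epsilon\log(1/\delta)),\delta)$-private, by a program that terminates with probability close to $1/2$. The construction needs no cryptographic assumption, but it is not efficient. Some divergence is necessary: programs that terminate almost surely obey the classical composition theorems at all types.

## 1. Introduction

Private algorithms are usually analyzed one piece at a time. If $k$ independent releases are each $(\epsilon,\delta)$-differentially private, *basic composition* says that together they are $(k\epsilon,k\delta)$-private. *Advanced composition* reduces $k\epsilon$ to roughly $\sqrt{k}\,\epsilon$ (Dwork, Rothblum and Vadhan 2010), and the optimal bound is known (Kairouz, Oh and Viswanath 2015). These theorems extend to interactive mechanisms whose queries are interleaved by an adversary (Vadhan and Wang 2021; Lyu 2022; Vadhan and Zhang 2023).

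Verification tools turn composition into an inference rule. In the type system $\mathsf{HOARe}^2$ of Barthe et al. (2015), probabilistic computations have types $\mathfrak M_{\epsilon,\delta}[T]$, and sequencing adds the indices. The result type $T$ may be a function type, so the system assigns privacy parameters to programs that release closures. These parameters are interpreted by lifting a relation on $T$ to distributions.

There is also a more direct reading of privacy at a function type, modeled on contextual equivalence: no program that receives the closure should learn much about the data. Do the composition rules hold for this property, or only for the proof methods that approximate it? Non-termination is a natural place to look for a difference. $\mathsf{HOARe}^2$ keeps probability and divergence in separate monads, and its authors note that merging them would put exponential factors into their rule for $\delta$.

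We show that once the two effects are mixed, the answer depends on the order of the type. At second order, purity and divergence are enough to carry out secure multiparty computation inside the language.

**Contributions.** We work in call-by-value probabilistic PCF. Adversaries are arbitrary programs of this language, and may copy the values they receive without limit.

- We show that releases of order at most one behave like randomized response, exactly when $\delta=0$ and up to error $k\delta/(1-e^{-\epsilon})$ in general. We also show that the classical theorems hold at every type for observers that terminate almost surely (§4).
- We give a short second-order program that is $\epsilon$-private, but whose $k$-fold composition is not $(k\epsilon-1,0.3)$-private (§5).
- We prove that any finite curator can be replaced by independently generated second-order values, with arbitrarily small statistical error and no claim of efficiency (§6). For instance, $k$ bits can be counted from individually $(\epsilon,\delta)$-private values with error $O(\log(1/\delta)/\epsilon)$, by a program that terminates with probability close to $1/2$.
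- We deduce that the hybrid bound on $\delta$ is optimal as $\delta\to0$. Hence no sound proof system for this language that adds privacy parameters under pairing is complete for observational privacy (§6.4).

Earlier work is discussed in §7 and open questions in §8.

## 2. Composition at higher types, informally

Let $e_0$ return $()$, and let $e_1$ return $()$ with probability $e^{-\epsilon}$ and diverge otherwise. Then $k$ copies terminate with probability $1$ or $e^{-k\epsilon}$, which is the linear privacy loss we are after. But a single copy is not private, since only $e_1$ can diverge.

We can repair this by making both programs diverge with probability $1/2$ at the start. Each copy is now private. However, $k$ copies survive with probability at most $2^{-k}$, and advanced composition absorbs so rare an event into $\delta$.

We therefore want the $k$ copies to *share* one risk of divergence, although they are generated independently and each must assume that the others are hostile. Callbacks make this possible. When a program calls a function supplied by the adversary and keeps the answer, the adversary cannot remember what it was asked. This yields a commitment scheme, and so a joint coin toss. Without exceptions, an adversary who dislikes the result cannot back out of a call it has begun.

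Callbacks also let parties pool their secrets. Suppose that each party passes a long random secret to a callback, and lets only a restricted result escape. If these calls are nested, the innermost callback sees all the secrets and can compute a table of encrypted outputs. Each party checks the table as it leaves. Decrypting one entry then costs one shared risk of divergence.

### 2.1 An aside on termination

If privacy constrained only terminating outcomes, the first example above would refute advanced composition at the unit type. We use the stronger, termination-sensitive definition (see Bun, Gaboardi and Glinskih 2022). At ground types it is ordinary differential privacy with one extra output, so every classical composition theorem applies there.

## 3. The language

### 3.1 Expressions and types

We use the simply typed call-by-value $\lambda$-calculus with arithmetic, pairs, general recursion and a fair coin. Its types are
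$$\tau,\sigma::=\mathsf{unit}\mid\mathsf{bool}\mid\mathsf{nat}\mid\tau\times\sigma\mid\tau\to\sigma .$$
Base types have order $0$, a product has the larger order of its factors, and
$$\operatorname{ord}(\tau\to\sigma)=\max(\operatorname{ord}\tau+1,\operatorname{ord}\sigma).$$
Types of order $0$ are *ground*. We write $\Omega$ for a diverging expression.

Finite data, including polynomials and tables, are encoded as numbers. Our programs diverge on data outside the intended range. Distributions with finite support and rational probabilities can be sampled exactly, with almost sure termination.

We use three properties of evaluation. A closure can be inspected only by calling it. A call affects the rest of the run only through the value it returns. A run terminates only if every call that begins also returns.

### 3.2 Observational privacy

For a closed ground expression $e$, let $\operatorname{out}(e)$ be its distribution over values and $\bot$, which stands for divergence. Two distributions $\mu_0,\mu_1$ are *$(\epsilon,\delta)$-close* if $\mu_b(E)\le e^\epsilon\mu_{1-b}(E)+\delta$ for both $b$ and all sets $E$ of outcomes. *Distance* means total variation distance.

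**Definition 3.1.** An *observer* of $\tau$ is a closed value $C:\tau\to\sigma$ with $\sigma$ ground. For closed $e_0,e_1:\tau$, we write $e_0\approx_{\epsilon,\delta}e_1$ if $\operatorname{out}(C\,e_0)$ and $\operatorname{out}(C\,e_1)$ are $(\epsilon,\delta)$-close for every observer $C$. A program $M:X\to\tau$ is *$(\epsilon,\delta)$-private* if $M\,x\approx_{\epsilon,\delta}M\,x'$ for all $x,x'\in X$.

Thus the release is generated once, and the observer may use the resulting value as often as it likes. Throughout, $\epsilon>0$.

**Lemma 3.1 (Hybrid bound).** If $e_0^j\approx_{\epsilon,\delta}e_1^j$ for $1\le j\le k$, then
$$(e_0^1,\dots,e_0^k)\approx_{k\epsilon,\,\delta_k}(e_1^1,\dots,e_1^k),\qquad \delta_k=\frac{e^{k\epsilon}-1}{e^\epsilon-1}\,\delta .$$

*Proof.* Change one component at a time, treating the others as part of the observer, and chain the $k$ inequalities. ∎

This is the argument of Vadhan and Wang (2021, Theorem 1.8).

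## 4. When composition holds

Let $\mathrm{RR}(b)$ equal $b$ with probability $e^\epsilon/(1+e^\epsilon)$, and $1-b$ otherwise. For $x\in\{0,1\}^k$, write $\vec e_x=(e^1_{x_1},\dots,e^k_{x_k})$.

### 4.1 First-order releases

**Theorem 4.1.** Suppose that $e_0^j\approx_{\epsilon,\delta}e_1^j$ for $1\le j\le k$, at types of order at most one. For every observer $C$ of the tuple, there is a randomized map $\Gamma$ such that, for all $x$, the distribution $\operatorname{out}(C\,\vec e_x)$ is within distance $k\delta/(1-e^{-\epsilon})$ of $\Gamma(\mathrm{RR}(x_1),\dots,\mathrm{RR}(x_k))$.

The known theorems on interactive mechanisms do not apply directly, because an observer cannot report *where* a run diverged. We adapt their reduction to randomized response.

*Proof.* The closures in a first-order value take only ground arguments. A *history* records the ground part of the initial value, followed by finitely many calls and the ground parts of their results. A *test* is a finite set of histories that are leaves of a single finite, deterministic, adaptive calling strategy. For a nonnegative function $A$ on histories, put
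$$A(E)=\sum_{h\in E}A(h),\qquad \|A\|=\sup_{E\text{ a test}}A(E).$$

Let $\mu_b^j(h)$ be the probability that evaluating $e_b^j$ and making the calls in $h$ gives the results in $h$. The probability that $C\,\vec e_x$ returns $o$ is $W_o(\mu^1_{x_1},\dots,\mu^k_{x_k})$, where
$$W_o(A^1,\dots,A^k)=\sum_{h_1,\dots,h_k}w_o(h_1,\dots,h_k)\prod_jA^j(h_j).$$
Here $w_o$ is the probability that $C$, given the listed results, makes exactly the listed calls and returns $o$. We claim that all nonnegative $A^j$ of finite norm satisfy
$$\sum_oW_o(A^1,\dots,A^k)\le\prod_j\|A^j\|. \tag{1}$$

We may assume that the norms are nonzero. Let $\hat A(h)$ be the supremum of $A(E)$ over tests consisting of extensions of $h$, allowing $h$ itself. Then $\hat A\ge A$. Tests that follow different results of one call can be joined into a single test. So the values of $\hat A$ over those results sum to at most $\hat A(h)$, and its values over initial histories sum to at most $\|A\|$. Hence $\hat A/\|A\|$ gives the history probabilities of an interactive process that may stop answering. Against $k$ independent such processes, $C$ terminates with probability at most one. This proves (1).

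Now fix $j$, drop it from the notation, and define pointwise
$$\mu_b'=\min(\mu_b,e^\epsilon\mu_{1-b}),\qquad A_b=\frac{e^\epsilon\mu_b'-\mu'_{1-b}}{e^\epsilon-1+\delta}.$$
For each test $E$, some observer returns true exactly on $E$. Privacy for this event and for its complement gives
$$\mu_b(E)-e^\epsilon\mu_{1-b}(E)\le\delta,\qquad e^\epsilon\mu_b(E)-\mu_{1-b}(E)\le e^\epsilon-1+\delta .$$
Subsets of tests are tests, and $0\le e^\epsilon\mu'_b-\mu'_{1-b}\le(e^\epsilon\mu_b-\mu_{1-b})_+$. Therefore $\|\mu_b-\mu_b'\|\le\delta$, $A_b\ge0$ and $\|A_b\|\le1$. Moreover
$$\nu_b:=\frac{e^\epsilon A_b+A_{1-b}}{e^\epsilon+1}=\frac{e^\epsilon-1}{e^\epsilon-1+\delta}\,\mu'_b\le\mu_b,\qquad \|\mu_b-\nu_b\|\le\delta+\frac{\delta}{e^\epsilon-1}=\frac{\delta}{1-e^{-\epsilon}}.$$

Let $\Gamma(z)$ return $o$ with probability $W_o(A^1_{z_1},\dots,A^k_{z_k})$, and $\bot$ otherwise. This is well defined by (1). On randomized responses, it returns $o$ with probability $W_o(\nu^1_{x_1},\dots,\nu^k_{x_k})$. Replacing each $\nu^j$ by $\mu^j$ in turn and applying (1) gives the bound. ∎

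### 4.2 Terminating observers

**Theorem 4.2.** Suppose that $e_0^j\approx_{\epsilon,\delta}e_1^j$ for $1\le j\le k$, at arbitrary types, and that $C\,\vec e_x$ terminates almost surely for every $x\in\{0,1\}^k$. Then there are $(\epsilon,\delta)$-close pairs $\nu^j_0,\nu^j_1$ of distributions on countable sets, and a randomized map $\Gamma$, such that $\operatorname{out}(C\,\vec e_x)=\Gamma(\bigotimes_j\nu^j_{x_j})$ for all $x$.

*Proof.* Let $V_j$ be the countable set of values that $e_0^j$ or $e_1^j$ can produce. Then $C$ terminates almost surely on every tuple in $\prod_jV_j$. Call two members of $V_j$ equivalent if exchanging them in such a tuple never changes the output distribution of $C$. Let $\nu_b^j$ be the distribution of the class of $e_b^j$. The output of $C$ depends only on the classes, which defines $\Gamma$.

Fix $j$ and $\eta>0$, and choose finitely many classes with total mass at least $1-\eta$ under both distributions. Any two of them are separated by some fixed choice of the other components and some output value. Consider an observer that repeats these finitely many experiments many times. It terminates almost surely on $V_j$, and identifies each chosen class with error at most $\eta$. Hence $\nu_0^j$ and $\nu_1^j$ are $(\epsilon,\delta+2\eta(1+e^\epsilon))$-close. Let $\eta\to0$. ∎

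## 5. Sharing the risk of divergence

### 5.1 Primitives

Let `tick ()` diverge with a small rational probability $\gamma>0$, and return otherwise. From any point of a run, the probability that at least $Q$ further ticks return is at most
$$\zeta=(1-\gamma)^Q .$$
Let $\mathbb F$ be a finite field of characteristic two, and let $\mathbb F^*=\mathbb F\setminus\{0\}$. Let $\mathsf{Poly}$ be the set of polynomials over $\mathbb F$ of degree at most $Q$. For uniform $p\in\mathsf{Poly}$, the values at $Q$ adaptively chosen nonzero points are independent of $p(0)$.

Let $G(b\mid a)$ be the probability that some callback returns $b$ on input $a\in\mathbb F^*$. Consider tuples $p$ of polynomials in $\mathsf{Poly}$, of a fixed length. For an integer $L$, the *list* of $G$ is the set of those $p$ with $\mathbf E_a\,G(p(a)\mid a)\ge 2/L$, where $a$ is uniform. The following is a standard Johnson-type bound.

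**Lemma 5.1.** If $L^2Q\le|\mathbb F^*|$, then the list has fewer than $L$ members.

*Proof.* Suppose that it has $L$ members. Draw $a$, and then $b$ from $G$. Each event $b=p(a)$ has probability at least $2/L$. Two of these events occur together with probability at most $Q/|\mathbb F^*|$. Their union has probability at least $2-L^2Q/(2|\mathbb F^*|)>1$, a contradiction. ∎

We always take $\mathbb F$ large enough for this lemma to apply.

### 5.2 The program

Fix a set $\mathsf{Good}\subset\mathbb F$ containing exactly half of the field, and consider this second-order function.

```
let R g =
  tick ();
  let a = uniform F*   in
  let b = g a          in
  let p = uniform Poly in
  let share a'   = (tick (); p(a')) in        (* a' in F* *)
  let open (t,K) =
    let q = K p in                            (* q in Poly *)
    if q(a) = b && t + p(0) + q(0) ∈ Good then p + q else Ω in
  (share, open)
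```

The argument `g` commits the caller to a polynomial, and `share` commits `R` to its own.

**Lemma 5.2.** For all $\gamma,\xi>0$, we can choose $Q$ and $\mathbb F$ so that, in the run of $C\,R$ for any observer $C$,
$$\Pr[\text{the first call of an }\mathtt{open}\text{ returns}]\le\tfrac12\Pr[\text{some }\mathtt{open}\text{ is called}]+\xi\Pr[R\text{ is called}].$$

*Proof.* By conditioning on the run up to the first call of $R$, it suffices to prove the bound with additive error $\xi$.

Number the calls of $R$ in the order in which they begin. Let $O_m$ be the event that the first `open` to be called was produced by the $m$-th of them. The events with $m>Q$ have total probability at most $\zeta$.

Fix $m\le Q$, and condition on the run up to the moment when the $m$-th call is about to draw $a$. Let $G(b\mid a)$ be the probability that `g a` returns $b$ without calling any `open`.

After `g a` returns, the pair $(a,b)$ is used only in the check $q(a)=b$. Delete this check from the $m$-th closure. The rest of the modified run is then independent of $(a,b)$, and agrees with the true run until a deleted check would have failed. So it suffices to bound the probability, in the modified run, that $O_m$ holds and that the values $t,q$ of the first call of `open` satisfy both conditions. There are three cases.

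1. The polynomial $q$ is outside the list of $G$, and $q(a)=b$. By independence, this has probability at most $2/L$.
2. Two members of the list agree at $a$. This has probability at most $L^2Q/|\mathbb F^*|$.
3. Otherwise $q$ is the unique member $q^*$ of the list with $q^*(a)=b$. This member is determined before $p$ is drawn. If at most $Q$ shares of $p$ were returned before the first `open`, then $p(0)$ is uniform given $t$, $q^*$ and $O_m$. So this case has probability at most $\frac12\Pr[O_m]+\zeta$.

Summing over $m$, the total error is at most $(Q+1)\zeta+2Q/L+L^2Q^2/|\mathbb F^*|$. Choose $Q$, then $L$, then $\mathbb F$. ∎

**Theorem 5.1 (Failure of advanced composition).** Let $e^\epsilon$ be rational, $k\ge1$ and $\eta>0$. There are almost surely terminating expressions $e_0\approx_{\epsilon,0}e_1$ of order two, an observer $T$, and $\lambda\in[1-\eta,1]$ such that
$$\Pr[\,T(e_{x_1},\dots,e_{x_k})\text{ terminates}\,]=\tfrac\lambda2\,e^{-\epsilon(x_1+\dots+x_k)} .$$
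In particular, if $k\epsilon>1$ and $\eta\le0.01$, then $(e_0,\dots,e_0)\not\approx_{k\epsilon-1,\,0.3}(e_1,\dots,e_1)$.

*Proof.* Choose $\gamma$ with $\lambda=(1-\gamma)^{k(k+1)/2}\ge1-\eta$, and apply Lemma 5.2 with $\xi=\gamma(e^\epsilon-1)/2$. Let $R^\dagger$ be $R$ with the body of `open` replaced by $\Omega$. Let $e_0=R$. Let $e_1$ return $R$ with probability $e^{-\epsilon}$, and $R^\dagger$ otherwise.

*Privacy.* Fix $C$. The runs of $C\,R$ and $C\,R^\dagger$ agree until an `open` is called, at which point the second diverges. So each value has a probability under $C\,e_1$ that is between $e^{-\epsilon}$ and $1$ times its probability under $C\,e_0$.

Let $d\le d^\dagger$ be the divergence probabilities of $C\,R$ and $C\,R^\dagger$. Let $d_0$ be the probability of diverging without calling an `open`, and let $o$ be the probability of calling one. Then $d^\dagger=d_0+o$. The first tick gives $\Pr[R\text{ is called}]\le d/\gamma$. By Lemma 5.2,
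$$d\ge d_0+o/2-\xi d/\gamma\ge d^\dagger/2-\xi d/\gamma .$$
Thus $d^\dagger\le(1+e^\epsilon)d$. The divergence probability of $C\,e_1$ is $e^{-\epsilon}d+(1-e^{-\epsilon})d^\dagger$, which therefore lies between $d$ and $e^\epsilon d$.

*Composition.* For $j=1,\dots,k$, the observer $T$ applies its $j$-th argument to $\lambda a.\sum_{i<j}\mathtt{share}_i\,a$, obtaining $(\mathtt{share}_j,\mathtt{open}_j)$. It then evaluates $\mathrm{run}_k(0)$, where
$$\mathrm{run}_0(t)=0,\qquad \mathrm{run}_j(t)=\mathtt{open}_j\big(t,\ \lambda p.\ \mathrm{run}_{j-1}(t+p(0))\big).$$
If any argument is $R^\dagger$, this diverges. Otherwise $\mathtt{open}_j$ is given $t=\sum_{i>j}p_i(0)$, and its callback can only return $q=\sum_{i<j}p_i$. So every check $q(a)=b$ succeeds, and all $k$ copies test the same event $\sum_ip_i(0)\in\mathsf{Good}$. There are $k(k+1)/2$ ticks, which gives the formula.

The last claim follows from $\frac\lambda2(1-e^{-1})>0.3$. ∎

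## 6. Replacing a trusted curator

Fix finite sets $X,Y$ of ground values. A *curator* is a function
$$f:X^k\times\{0,1\}^u\to Y\cup\{\bot\}.$$
We write $F(x)$ for the distribution of $f(x;r)$ with $r$ uniform.

A *simulator* for party $j$ is a randomized algorithm, possibly stateful, with access to an oracle that holds $x_j$. A query specifies the other $k-1$ inputs, and the oracle answers with a fresh sample of $F(x)$. If the sample is $\bot$, the simulator diverges.

**Theorem 6.1 (Main theorem).** For every curator and every $\eta>0$, there are types $\tau_j$ of order two, almost surely terminating programs $M_j:X\to\tau_j$, an observer $T$, and $\lambda\in[1-\eta,1]$ with the following properties.

1. For all $x\in X^k$ and $y\in Y$, the program $T(M_1x_1,\dots,M_kx_k)$ returns $y$ with probability $\lambda F(x)(y)$.
2. For every $j$ and every observer $C$ of $\tau_j$, there is a simulator whose outcome is within distance $\eta$ of $\operatorname{out}(C(M_jx_j))$ for all $x_j\in X$.

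The programs $M_j$ share no randomness. The observer $C$ may contain the code of all the other parties.

### 6.1 The construction

We may enlarge $u$ by ignoring extra coins. Embed $X$ and $Y$ in $\{0,1\}^u$, and extend $f$ to all $u$-bit inputs by a fixed retraction onto $X$.

Read each $s\in\mathbb F$ as a bit string with the following fields, ignoring any further bits:

- an input guess $\chi$, a coin share $r$ and a password $\pi$, of $u$ bits each;
- a pad $\kappa$ of $1+(k+1)u$ bits.

Given $s_1,\dots,s_k$, let $y=f(\chi_1,\dots,\chi_k;r_1\oplus\dots\oplus r_k)$ and define
$$\Phi(s_1,\dots,s_k)=z\oplus\kappa_1\oplus\dots\oplus\kappa_k,\qquad z=\begin{cases}(1,y,\pi_1,\dots,\pi_k)&y\ne\bot,\\ 0&y=\bot.\end{cases}$$
We apply $\Phi$ coordinatewise to vectors in $\mathbb F^n$, and call the coordinates *cells*.

The program $M_j\,x$ samples two tables, each with $N_j$ independent entries.

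- A *row* is a pair $(P,U)$. Here $P\in\mathsf{Poly}^n$ is uniform, and $U\subseteq[n]$ contains each cell independently with probability $\rho$. The *secret* of the row is $s=P(0)\in\mathbb F^n$.
- A *key* is a pair $(a,\mathit{mac})$. Here $a\in\mathbb F^*$ is uniform, and $\mathit{mac}$ is a uniformly random function from the finite set of triples used below to $[B]$.

It then returns these five closures.

```
share (t,a)     = tick (); P_t(a)                       (* a in F* *)

sign (v,σ,P')   = tick (); mac_v (σ, P'(a_v), Φ(σ,P'(0)))

prepare (w,g,K) = tick ();
  let t = uniform [N_j] and v = uniform [N_j] in
  let (c,tag,h) = K (P_t, v) in
  let b         = g (h, a_v) in
  if tag = mac_v ((w,s_t), b, c) then (c,t,h) else Ω

usable t        = tick (); { i ∈ U_t | χ(s_t[i]) = x }

release (t,i,K) = tick ();
  if i ∈ U_t && χ(s_t[i]) = x then
    let z = K (κ(s_t[i])) in
    if the j-th password of z is π(s_t[i]) then z else Ω
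  else Ω
```

The argument $w$ lists $j-1$ vectors in $\mathbb F^n$, and $\sigma$ lists $j$ such vectors. The argument $P'$ lists $k-j$ members of $\mathsf{Poly}^n$. The value $h$ ranges over
$$H_j=[B]^{j-1}\times\prod_{l>j}[N_l],$$
and is meant to carry the tags of earlier parties and the row indices of later ones. All callbacks map ground data to ground data, so $\tau_j$ has order two.

Two size conditions drive the proof. The set $H_j$ does not grow with $n$, so $h$ can describe very few cells. And $N_j$ is much larger than $|H_j|$, so $h$ cannot carry party $j$'s own indices out of a callback.

### 6.2 Correctness

The observer $T$ nests the $k$ calls of `prepare`, with party 1 outermost. Party $j$ is given $w=(s_1,\dots,s_{j-1})$ and
$$g(h,a)=(\mathtt{share}_l(t_l,a))_{l>j},$$
where the indices $t_l$ are read from $h$.

The innermost callback knows all the $P_l$ and $v_l$. It computes $c=\Phi(s_1,\dots,s_k)$ and the tags
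$$\mathit{tag}_l=\mathtt{sign}_l\big(v_l,(s_1,\dots,s_l),(P_{l+1},\dots,P_k)\big).$$
The callback of party $j$ returns $c$, $\mathit{tag}_j$, and $h=(\mathit{tag}_1,\dots,\mathit{tag}_{j-1},t_{j+1},\dots,t_k)$. For $j<k$, this is a rearrangement of what $\mathtt{prepare}_{j+1}$ returned. All checks succeed, and $T$ obtains $c$ and $t_1,\dots,t_k$.

Next, $T$ takes the least cell $i$ that is usable for all parties, diverging if there is none. It nests the $k$ calls of `release` for this cell. The innermost callback removes the pads from $c[i]$ to find $z$. It diverges if $z=0$. Otherwise it returns $z$ through all the password checks, and $T$ outputs $y$.

In cell $i$ we have $\chi_l=x_l$ for all $l$, and the choice of $i$ is independent of the coin shares. So part 1 of the theorem holds with
$$\lambda=(1-\gamma)^{4k+k(k-1)/2}\Big(1-\big(1-(\rho2^{-u})^k\big)^n\Big). \tag{2}$$

### 6.3 Simulation

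Fix $j$, $x=x_j$ and $C$, and write $N=N_j$ and $H=H_j$. Since $C$ can only call the five closures, we may compare different implementations of them, including stateful ones. We use two.

**The scoped system.** The tables are initialized as before, but are now mutable. After its tick, a call of `prepare` does the following.

1. It draws $t$ and $v$, together with a *fresh* row and a *fresh* key, which it uses in place of the table entries.
2. It writes the key at $v$, runs $K$, and restores both tables to their state at the start of the call.
3. It runs $g$, and restores the tables again.
4. If the check succeeds, it writes the row at $t$ and returns.

The other four operations read the current tables.

A *witness* for a call of `prepare` is a tuple $P'$ such that $((w,s),P')$ was signed with this call's key during $K$, and
$$P'(a)=b,\qquad \Phi(w,s,P'(0))=c .$$
If there are several, we always mean the first.

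**The ideal system.** This is the scoped system with one change. When its check succeeds, a call of `prepare` finds its witness $P'$, and diverges if there is none. For each cell independently, it draws $s^*[i]$ uniformly from
$$\{s\in\mathbb F:\ \Phi(w[i],s,P'(0)[i])=c[i]\}. \tag{3}$$
For this row, `usable` and `release` then use $s^*$ in place of $P(0)$, while `share` still uses $P$.

Consider one call of `prepare`, and suppose that the calls beginning after it are either all scoped or all ideal. Condition on the run up to the return of its tick. Let $G_h(b\mid a)$ be the probability that $g(h,a)$ returns $b$ when started from the current tables, and let $\mathcal L_h$ be the list of $G_h$. Because the tables are restored, these lists do not depend on the fresh row, the fresh key, the indices $t,v$, or the run of $K$.

**Lemma 6.1 (Witnesses).** In this setting, fix the fresh row. The probability that the check succeeds, but the witness is missing or lies outside $\mathcal L_h$, is at most
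$$\eta_1=\zeta+\frac{Q^3}{|\mathbb F^*|}+\frac1B+\frac{2Q}L .$$

*Proof.* The callback $K$ can reach the key only through `sign`. At a cost of $\zeta$, we stop it after $Q$ signatures.

Suppose that distinct queries $(\sigma,P')$ were answered by independent uniform tags. Then the run of $K$ would be independent of $a$. This experiment can be coupled with the true one until two distinct queried tuples $P'$ agree at $a$, which has probability at most $Q^3/|\mathbb F^*|$.

In the independent experiment, each queried $P'\notin\mathcal L_h$ satisfies $P'(a)=b$ with probability less than $2/L$.

Finally, suppose that there is no witness. Then $\mathit{mac}((w,s),b,c)$ has not been evaluated before the check, since $g$ has no access to this $\mathit{mac}$. It equals the given tag with probability $1/B$. ∎

**Lemma 6.2 (Indices do not escape).** The outcomes of $C$ in the real and scoped systems are at distance $O(Q\eta_1+Q^3|H|L/N)$.

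*Proof.* The *lifetime* of an index drawn by `prepare` runs from the writing of its entry until a restore erases that entry. A *clash* occurs if an index is drawn twice for the same table, or if a drawn index is passed to an operation outside its lifetime.

Sample the entries of the real tables when they are first used. The two systems can then be coupled until a clash. So it suffices to bound the probability of a clash in the scoped system. At a cost of $\zeta$, we consider only the first $Q$ operations.

Before its lifetime, an index has no influence on the run. Early uses and repeated draws therefore have total probability $O(Q^2/N)$.

A lifetime ends when a callback $K$ or $g$ of some call of `prepare` returns. Fix this call, and first consider $K$. Condition on the earlier run, on $t$, on the fresh row and key, and on a separate random tape for everything that happens after $K$ returns. Do not condition on $v$ or on the run of $K$.

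Once $K$ returns, the run of $g$ is determined by $h$. If the check fails, nothing more happens. If it succeeds, then outside the event of Lemma 6.1 we have $c=\Phi(w,s,P'(0))$ for some $P'\in\mathcal L_h$. In that case the rest of the run is determined by $(h,P')$.

Outside that event, the next $Q$ indices used therefore lie in a set $W$ of size at most $Q|H|(L+1)$, which is fixed by our conditioning. The indices that expire are $v$ and some of those drawn during $K$. There are at most $Q$ candidates, and each is drawn uniformly given $W$. So one of them is used late with probability at most $\eta_1+Q|W|/N$.

For $g$, condition also on the run of $K$, and fix only the tape used after $g$ returns. There is now just one continuation that passes the check, and the same argument gives $Q^2/N$. Summing over at most $Q$ calls proves the lemma. ∎

The next lemma says that a bounded function of independent cells is almost independent of a sparse random sample of them.

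**Lemma 6.3.** Let $s[1],\dots,s[n]$ be independent, and let $\alpha(s)\in[0,1]$. Let $U$ be independent of $s$ and contain each cell independently with probability $\rho$. Then
$$\mathbf E\,\big|\mathbf E[\alpha\mid U,s_U]-\mathbf E\alpha\big|\le\sqrt\rho .$$

*Proof.* Use the Hoeffding decomposition $\alpha=\sum_{S\subseteq[n]}\alpha_S$ (Efron and Stein 1981). Its terms are orthogonal, and $\mathbf E[\alpha\mid s_U]=\sum_{S\subseteq U}\alpha_S$ for each fixed $U$. The mean square of the difference is thus $\sum_{S\ne\emptyset}\rho^{|S|}\mathbf E\alpha_S^2\le\rho$. Apply Cauchy–Schwarz. ∎

**Lemma 6.4 (Resampling).** The outcomes of $C$ in the scoped and ideal systems are at distance $O(Q\eta_1+Q|H|L|\mathbb F|^Q\sqrt\rho)$.

*Proof.* In hybrid $m$, the first $m$ calls of `prepare` to begin are scoped and the others are ideal. Hybrid $0$ is the ideal system, and hybrid $Q$ is within $\zeta$ of the scoped system.

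To compare hybrids $m-1$ and $m$, fix a set $E$ of outcomes. By taking complements, we may assume that $\bot\notin E$. Condition on the run up to the return of the tick of the $m$-th call, and on that call's index $t$.

All later calls are ideal in both hybrids, so Lemma 6.1 applies. All calls enclosing the $m$-th began earlier, so they are scoped and make no use of witnesses. The tables are restored after $K$ and after $g$. Consequently, the $m$-th call affects the remainder of the run only through $(c,h)$ and the row it writes.

At a cost of $2\eta_1+2\zeta$, we count only runs in which the witness lies in $\mathcal L_h$, and in which shares of this row are obtained on a set $A\subseteq\mathbb F^*$ of at most $Q$ points. There are at most $|H|L|\mathbb F|^Q$ triples $(h,P',A)$. We show that each contributes at most $\sqrt\rho$ to the difference.

Fix a triple. Let $(P,U)$ be the fresh row, and put
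$$s=P(0),\qquad c=\Phi(w,s,P'(0)),\qquad Z=(c,P|_A).$$
Let $\alpha(P)$ be the probability, given $P$, that the check succeeds with this $h$ and this witness. It does not depend on $U$.

Let $\psi(Z,U,s_U)$ be the probability that the remainder of the run then returns a value in $E$, having obtained shares of this row exactly on $A$. These arguments suffice, because `usable` and `release` read only cells in $U$. The contributions of the triple to the two hybrids are
$$\mathbf E[\alpha(P)\,\psi(Z,U,s_U)]\qquad\text{and}\qquad\mathbf E[\alpha(P)\,\psi(Z,U,s_U^*)].$$

Since $|A|\le Q$ and $0\notin A$, the shares $P|_A$ are independent of $s$. So, given $Z$, the cells $s[i]$ are independent and uniform on the sets (3). Given $Z$, the vector $s^*$ has this same distribution and is independent of $P$. The second contribution therefore equals $\mathbf E\big[\mathbf E[\alpha\mid Z]\,\psi(Z,U,s_U)\big]$. As $0\le\psi\le1$, the two contributions differ by at most
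$$\mathbf E\,\big|\mathbf E[\alpha\mid Z,U,s_U]-\mathbf E[\alpha\mid Z]\big| .$$
Condition on $Z$ and apply Lemma 6.3 to $s\mapsto\mathbf E[\alpha\mid Z,s]$. This bounds the difference by $\sqrt\rho$. Summing over triples and over $m\le Q$ completes the proof. ∎

**Lemma 6.5 (The simulator).** There is a simulator, independent of $x$, whose outcome is within $\zeta+2^{-u}$ of that of $C$ in the ideal system.

*Proof.* The simulator runs the ideal system, in which $x$ is used only by `usable` and `release`.

For rows of the initial table, it uses a fixed dummy input in place of $x$. As long as at most $Q$ shares are returned, those shares are independent of the secrets. The joint distribution of the shares, pads, passwords and bits $[\chi=x]$ is then the same for all $x$. This substitution costs at most $\zeta$.

For a row written by `prepare`, all fields of $s^*[i]$ other than $\kappa$ are independent and uniform, and (3) determines $\kappa$. The simulator samples these fields lazily. At first it draws only the bits $[\chi=x]$, each of which is true with probability $2^{-u}$.

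Consider the first `release` of a usable cell. Here $\chi=x$, and the coin share $r$ is still uniform. So the value $y$ in the definition of $\Phi$ is a fresh sample of $F$, on $x$ and on the other inputs recorded in $w[i]$ and $P'(0)[i]$. The simulator obtains $y$ from its oracle, draws $\pi$, and computes $\kappa$ from (3). It stores these values for later calls.

This is exact until a sample is $\bot$, when the simulator diverges. At that point the ideal system has $z=0$, so the pad it reveals is independent of the cell's password. It has also entered a call of `release`, which must return if the run is to terminate. The first check of this password succeeds with probability $2^{-u}$. So the ideal system diverges too, except with that probability. ∎

*Proof of Theorem 6.1.* By Lemmas 6.2, 6.4 and 6.5, the simulation error for party $j$ is at most an absolute constant times
$$Q\zeta+\frac{Q^2}L+\frac QB+2^{-u}+\frac{Q^4}{|\mathbb F^*|}+\frac{Q^3|H_j|L}{N_j}+Q|H_j|L|\mathbb F|^Q\sqrt\rho .$$
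Choose the parameters in this order.

1. Choose $\gamma$ so that the first factor of (2) is at least $1-\eta/2$.
2. Choose $Q$ so that $Q\zeta$ is small. Then choose $L$, $B$ and $u$, and then $\mathbb F$.
3. Choose $N_k,N_{k-1},\dots,N_1$. This is possible because $H_j$ involves only the $N_l$ with $l>j$.
4. Choose a small rational $\rho>0$, so that the total error is at most $\eta$.
5. Choose $n$ so that the second factor of (2) is at least $1-\eta/2$. The simulation error does not depend on $n$. ∎

### 6.4 Consequences for differential privacy

Call a curator *$\epsilon$-private* if $F(x)$ and $F(x')$ are $(\epsilon,0)$-close whenever $x$ and $x'$ differ in one coordinate.

**Corollary 6.1 (Central accuracy from local releases).** Let $F_0$ be given by an $\epsilon$-private curator that never returns $\bot$. Let $\theta\in(0,1)$ be dyadic, let $m\ge1$ be an integer, and let $0<\eta<\theta$. There are $(m\epsilon,\ \theta^{m+1}+\eta)$-private programs $M_j$ with results of order two, and an observer $T$, such that:

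- $T(M_1x_1,\dots,M_kx_k)$ terminates with a probability that is independent of $x$ and at least $\theta-\eta$;
- conditioned on termination, its output has exactly the distribution $F_0(x)$.

*Proof.* Let $F$ follow $F_0$ with probability $\theta$, and return $\bot$ otherwise. Apply Theorem 6.1 with error $\eta/(1+e^{m\epsilon})$.

The number of queries that a simulator would survive can be drawn in advance, independently of $x_j$. It exceeds $m$ with probability $\theta^{m+1}$. When it is at most $m$, the simulator's outcome is a post-processing of at most $m$ adaptive $\epsilon$-private samples, and so is $m\epsilon$-private. The simulation error adds at most $\eta$. ∎

For example, take $\theta=1/2$ and $m=\lceil\log_2(1/\delta)\rceil$. Let $F_0$ be an $(\epsilon/m)$-private count of $k$ bits with expected error $O(m/\epsilon)$. A sufficiently fine dyadic approximation of the truncated geometric mechanism with parameter $\epsilon/(2m)$ will do. We obtain $(\epsilon,\delta)$-private releases from which the count is estimated with expected error $O(\log(1/\delta)/\epsilon)$, given termination. For fixed $\epsilon$ and $\delta=k^{-2}$, this is $O(\log k)$.

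With the same parameters and a constant termination probability, first-order releases incur error $\Omega(\sqrt k)$. Indeed, Theorem 4.1 reduces them to randomized response up to distance $o(1)$. Given the responses, uniformly random inputs remain independent with variances bounded below. So any guess is within $o(\sqrt k)$ of their sum with probability $o(1)$.

**Corollary 6.2 (The hybrid bound on $\delta$ is optimal).** For all $k\ge1$ and $\epsilon,\eta>0$, there are arbitrarily small $\delta>0$ and second-order expressions $e_0^j\approx_{\epsilon,\delta}e_1^j$ with the following property. If $(e_0^1,\dots,e_0^k)\approx_{\epsilon',\delta'}(e_1^1,\dots,e_1^k)$ for any finite $\epsilon'$, then
$$\delta'\ge(1-\eta)\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}\,\delta .$$

*Proof.* Choose a dyadic $\beta\in(1,e^\epsilon]$, and put $\beta_i=1+\beta+\dots+\beta^{i-1}$, with $\beta_0=0$. For a small dyadic $\delta_0>0$ and $x\in\{0,1\}^k$, let $F(x)$ return $()$ with probability $\delta_0\beta_{x_1+\dots+x_k}$, and $\bot$ otherwise. Put $\bar p=\delta_0\beta_k$. Apply Theorem 6.1 with error $\delta_0^2$, and let $e_b^j=M_j\,b$.

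Making a simulator diverge at its second query changes its outcome by at most $\bar p^{\,2}$. Its run before the first query does not depend on $b$, so condition on that run. The first query succeeds with probability $p_b$, where $p_1=\beta p_0+\delta_0$. The outcome is then drawn from a fixed distribution with probability $p_b$, and is $\bot$ otherwise.

Events without $\bot$ therefore satisfy both inequalities for $(\epsilon,\delta_0)$-closeness. Events containing $\bot$ have probability at least $1-\bar p$ for both $b$, which is at least $e^{-\epsilon}$ when $\delta_0$ is small. Hence $e_0^j\approx_{\epsilon,\delta}e_1^j$ for
$$\delta=\delta_0+(1+e^\epsilon)(\bar p^{\,2}+\delta_0^2)=(1+o(1))\,\delta_0 .$$

The observer $T$ never terminates on the all-zero input. On the all-one input, it terminates with probability at least $(1-\delta_0^2)\delta_0\beta_k$, which is thus a lower bound on $\delta'$. Take $\beta$ close to $e^\epsilon$, and then $\delta_0$ small. ∎

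**Corollary 6.3 (Incompleteness).** Suppose that a proof system for this language is sound for $\approx_{\epsilon,\delta}$, and that its derivable judgments are closed under pairing with the indices added. Then it is incomplete at order two.

*Proof.* Take $k=2$ and $(1-\eta)(1+e^\epsilon)>2$ in Corollary 6.2. A complete system would derive both premises. It would then derive the false conclusion with indices $(2\epsilon,2\delta)$. ∎

This is consistent with the soundness of $\mathsf{HOARe}^2$. It shows that, once probability and recursion are mixed, any sound interpretation that validates the additive rule must be strictly stronger than observational privacy.

## 7. Related work

**Composition.** Vadhan and Wang (2021) proved the hybrid bound for concurrent interactive mechanisms, and optimal composition when $\delta=0$. Lyu (2022) and Vadhan and Zhang (2023) extended optimal composition to $\delta>0$. Their adversaries remember the whole interaction, whereas ours forget what happens inside a callback.

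Other failures of composition are known. Henzinger, Safavi and Vadhan (2024) give one for parallel composition of continual mechanisms. Alabi and Nuradha (2026) give one for quantum channels with correlated outputs. Our counterexamples use a fixed number of independently generated releases.

**Secure computation.** Replacing a curator by a cryptographic protocol goes back to Dwork et al. (2006). Beimel, Nissim and Omri (2008) studied the gap between this approach and the local model.

Closures resemble stateless hardware tokens. Goyal, Ishai, Mahmoody and Sahai (2010) studied unconditional cryptography from such tokens, including tokens that contain other tokens. The closest precedent for our construction is due to Döttling et al. (2015). They obtain statistically secure computation from tokens with a bounded number of resets, and motivate the bound by a risk of self-destruction. Our `tick` is the same idea.

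In those models, the parties who exchange tokens keep state. In Theorem 6.1, each party is itself a stateless value, which the adversary may rerun and call re-entrantly. Goyal and Sahai (2009) treat resettable parties under computational assumptions.

**Techniques.** Several ingredients are borrowed:

- Polynomial sharing is due to Shamir (1979), and checking a commitment at a secret point appears in Rivest (1999).
- Coin tossing from commitments is due to Blum (1981).
- Our use of short callback results follows the bounded-storage model of Maurer (1992). Lemma 6.3 plays the role of the sampling lemma of Nisan and Zuckerman (1996).
- The encrypted cells resemble the one-time truth tables of Ishai et al. (2013).
- Separating parties by the lengths of their indices is in the spirit of Pass (2004).

**Program distances.** Crubillé and Dal Lago (2017) showed how copying trivializes context distance in terminating calculi, and Theorem 4.2 uses the same repetition argument. Ehrhard (2019) controls this amplification by charging a probability of divergence for each use of a term. Haeberlen, Pierce and Narayan (2011) studied covert channels in implementations of differential privacy. In our examples, each release is private even when its termination behavior is observed.

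**Verification.** Advanced composition has been added to relational program logics (Barthe et al. 2016) and to higher-order type systems (Near et al. 2019). Theorem 5.1 shows that such rules cannot take observational privacy as their premise in our language.

## 8. Future directions

The tables in Theorem 6.1 are very large, and we do not know whether efficient curators admit efficient constructions. We also do not know whether Corollary 6.1 has an analogue for pure privacy. Theorem 4.2 shows that some divergence is needed, but the exact trade-off between its probability and the privacy loss remains open.

Finally, our constructions depend on purity. They give no protection against observers with mutable state, exceptions or timeouts, or against an adversary who can read a closure's environment. It would be useful to identify the weakest effect whose addition restores the classical composition theorems at all types.
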